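# Efficient Solutions of Tame, Strictly Convex Infinite Horizon Problems Exist in Dimension Two but Need Not Exist in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy for a deterministic, non-stationary infinite horizon problem is *efficient* if it reaches each of its states at least cost. With compact action spaces, efficient strategies are known to exist when the maps from decisions to states are open. We ask whether convexity can take the place of openness. Suppose that the constraints are compact and convex, the dynamics affine, the costs strictly convex, and the data tame (for example, semialgebraic). We prove that an efficient strategy exists whenever the state has at most two coordinates, with no interiority or reachability hypothesis and no limit on the number of decision variables. With three coordinates there may be none. Under the same hypotheses, the same threshold separates two products from three in production planning with stock-dependent capacity.

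*Key words and phrases.* efficient solutions, finite optimality, convexity, production planning.

## 1. Introduction

When all total costs diverge, a modest thing to ask of an infinite horizon strategy is that none of its states could have been reached more cheaply. This is Halkin's finite optimality [6], also called efficiency. Schochetman and Smith proved that efficient strategies exist for discrete problems [9]. They extended this to compact action spaces when the map from the first $N$ decisions to the resulting state is open for infinitely many $N$ [10], and compared efficiency with other criteria in [11]. Carlson [3] obtained finitely optimal solutions in continuous time by studying the dependence of finite horizon problems on their endpoint. In convex growth models, related existence results come from supporting prices under interiority assumptions [5, 7].

The argument of [10] makes no use of convexity, and it is natural to ask whether convexity could replace openness. The difficulty is that the least cost of reaching a state can jump at the boundary of the reachable set. Already in the plane, a limit of efficient strategies can then be inefficient (Example 5.2), so the usual compactness argument is unavailable.

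We show that, for tame and strictly convex problems, the answer depends on the dimension of the state. Efficient strategies always exist in dimension two (Theorem 3.5), and can fail to exist in dimension three (Theorem 4.3). We know of no earlier version of either result. We do not know whether tameness or strict convexity can be dropped in dimension two.

Both proofs are topological. The first adapts the correspondence between cross-sections of a flow and maps to the circle [12]. The second uses an infinite cancellation in the spirit of the Eilenberg swindle. Borsuk's acyclic continuum without the fixed point property [1] suggested that dimension three might behave differently.

Section 2 sets up the problem. Sections 3 and 4 contain the two main results, and Section 5 applies them to production planning.

## 2. Problem Formulation

We use the framework of [10]. The initial state $s_0$ is given, and $S_0=\{s_0\}$. For each period $j\ge1$:

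- each state $s\in S_{j-1}$ has a non-empty set $Y_j(s)$ of feasible actions;
- the graph $D_j=\{(s,y):s\in S_{j-1},\ y\in Y_j(s)\}$ is compact;
- the next state is $f_j(s,y)$, and $S_j=f_j(D_j)$;
- the cost is $c_j(s,y)$, and $f_j,c_j$ are continuous on $D_j$.

Let $F_N$ be the compact set of feasible decision sequences of length $N$. For $x\in F_N$, let $\sigma_N(x)$ be the final state and $C_N(x)$ the total cost. We apply these functions to longer sequences by truncation. Define the least cost and the *excess* by
$$Q_N(s)=\min\{C_N(x):x\in F_N,\ \sigma_N(x)=s\},\qquad \delta_N(x)=C_N(x)-Q_N(\sigma_N(x)).$$
An infinite feasible strategy $x$ is **efficient** if $\delta_N(x)=0$ for all $N$.

The problem is **convex of dimension $d$** if the states lie in $\mathbb R^d$, the actions lie in Euclidean spaces, each $D_j$ is convex, each $f_j$ is affine, and each $c_j$ is convex. It is **strictly convex** if, in addition, each $C_N$ is strictly convex on $F_N$.

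It is **tame** if all $D_j$ and $c_j$ are definable in one o-minimal expansion of the real field. This includes semialgebraic data, and data built from exponentials, logarithms and powers. We use two facts from [4]. A bounded definable function of one variable is piecewise continuous and has one-sided limits. The image of an interval under a definable map into $\mathbb R^2$ is nowhere dense.

**2.1 Lemma.** *The excess $\delta_N$ is upper semi-continuous, and $\delta_j\le\delta_N$ for $j\le N$. If $Q_N$ is continuous for infinitely many $N$, an efficient strategy exists. In a convex problem, $Q_N$ is bounded, convex, and continuous on every polytope contained in $S_N$. In particular, a convex problem has an efficient strategy if $\dim S_N\le1$ for infinitely many $N$.*

*Proof.* Compactness makes $Q_N$ lower semi-continuous. Replacing the first $j$ decisions by a cheapest route to the same state gives $\delta_j\le\delta_N$. The sets of infinite feasible strategies with $\delta_N=0$ are therefore nested. They are non-empty, and compact whenever $Q_N$ is continuous. Finally, a convex function is upper semi-continuous on each polytope in its domain [8, Theorem 10.2]. □

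## 3. Existence of Efficient Optima in the Plane

Consider a tame, strictly convex problem of dimension two. By Lemma 2.1 we may suppose that $S_N$ has interior points for all large $N$, and we consider only such periods. Let $e_N(t)$ be the unique cheapest element of $F_N$ reaching $t$. By compactness and uniqueness,
$$t_k\to t\ \text{ and }\ Q_N(t_k)\to Q_N(t)\quad\Longrightarrow\quad e_N(t_k)\to e_N(t).\tag{1}$$
For the moment fix $N$, and write $S=S_N$, $Q=Q_N$.

**3.1 Lemma.** *The function $Q$ has finitely many discontinuities, all at extreme points of $S$.*

*Proof.* A non-extreme point has a polygon as a neighborhood in $S$, so $Q$ is continuous there. By tameness, $Q|_{\partial S}$ is continuous off a finite set. Suppose it is continuous at $p$, and fix an interior point $t_0$. As $t\to p$ we can write $t=(1-\lambda)t'+\lambda t_0$ with $t'\in\partial S$, $t'\to p$ and $\lambda\to0$. Convexity gives $\limsup Q(t)\le Q(p)$. □

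Let $p$ be a discontinuity. The chords from $p$ through the interior of $S$ fill an angle, whose two bounding half-lines we call the *sides* of $p$. Fix a side, and let $w(\beta)$ be the far end of the chord making angle $\beta>0$ with it. Call the side *singular* if
$$w(\beta)\to p\quad(\beta\to0)\qquad\text{and}\qquad H:=\lim_{\beta\to0}Q(w(\beta))>Q(p).$$
The limit exists by tameness.

If $t\to p$ with its direction bounded away from the singular sides, then $Q(t)\to Q(p)$. Indeed, along subsequences, either $t$ stays in a polygon contained in $S$, or $Q(t)\le\max\{Q(p),Q(w(\beta))\}\to Q(p)$.

On each chord from $p$, the function $Q$ is continuous, and strictly increasing once it exceeds $Q(p)$. So on a singular side, for $Q(p)<h<H$ and small $\beta$, the chord contains exactly one point $t(\beta,h)$ at which $Q=h$.

We compactify $S$ so as to record these limits. Let $\hat S_N$ be the closure of the image of
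$$t\longmapsto\Big(t,\ Q(t),\ \Big((Q(t)-Q(p))\tfrac{t-p}{|t-p|}\Big)_p\Big).$$
Here $p$ runs over the discontinuities, and the $p$-th entry is $0$ at $t=p$. The first two components of a point are its *base* and its *height*. The others serve only to keep sides apart. Identify $S$ with its image, call its points *real*, and call the other points *ideal*.

The ideal points form finitely many disjoint half-open arcs, one for each singular side. We call them *whiskers*. A whisker has constant base $p$ and is parametrized by the heights in $(Q(p),H]$. Its closure adds only the real point $p$, its *foot*. Near a whisker point of height less than $H$, the pair $(\beta,\text{height})$ gives half-plane coordinates on $\hat S_N$, with $\beta=0$ on the whisker.

**3.2 Lemma.** *Each point of $\hat S_N$ has arbitrarily small neighborhoods whose intersections with $\operatorname{int}S_N$ are non-empty and connected. Every continuous map $\hat S_N\to\mathbb R/\mathbb Z$ lifts continuously to $\mathbb R$.*

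*Proof.* At a real point $t_0$, use the sets
$$\{|\text{base}-t_0|<\epsilon,\ \text{height}<Q(t_0)+\epsilon\}.$$
They form a neighborhood base because $Q$ is lower semi-continuous, and they meet $\operatorname{int}S$ in non-empty convex sets.

At an ideal point of height $h$, use $\{\beta<\beta_0,\ |\text{height}-h|<\epsilon\}$, with $\beta_0$ small depending on $\epsilon$. Its intersection with $\operatorname{int}S$ is a union of intervals on chords, all meeting the curve $\beta\mapsto t(\beta,h-\epsilon/2)$.

A map to $\mathbb R/\mathbb Z$ lifts on the simply connected set $\operatorname{int}S$. By the first assertion, the lift has a limit at every point of $\hat S_N$. □

For real $t$, let $\varphi_N(t)=\sigma_{N-1}(e_N(t))$ be its optimal predecessor.

**3.3 Lemma.** *The maps $e_N$ and $\varphi_N$ extend continuously to maps $\hat S_N\to F_N$ and $\hat S_N\to\hat S_{N-1}$. The extension of $e_N$ is definable on each whisker.*

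*Proof.* Let $a,a'$ lie on one chord from $p$, with $Q(p)<Q(a)\le Q(a')$. Put $m=\frac12(e_N(a)+e_N(a'))$. Then
$$Q(a)\le Q\big(\tfrac{a+a'}2\big)\le C_N(m)\le\tfrac12\big(Q(a)+Q(a')\big).\tag{2}$$
A continuous, strictly convex function on a compact convex set is uniformly convex. Hence $|e_N(a)-e_N(a')|$ tends to zero with $Q(a')-Q(a)$, uniformly over the chords.

For each $h\in(Q(p),H)$, the limit of $e_N(t(\beta,h))$ as $\beta\to0$ exists by tameness and is definable in $h$. Compare any point near a whisker with the point $t(\beta,h)$ on its chord, for a fixed $h$ slightly below its height. The uniform estimate shows that $e_N$ has a limit at every ideal point. At real points use (1).

It follows that the base and height of $\varphi_N(t)$ converge as $t\in\operatorname{int}S_N$ tends to any $g\in\hat S_N$. These two limits determine a point of $\hat S_{N-1}$, except for a possible choice between two sides. Lemma 3.2 provides connected neighborhoods, so only one side occurs. Thus $\varphi_N$ extends continuously, and by (1) the extension has the correct values at real points. □

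Write $\varphi_{j,N}=\varphi_{j+1}\circ\cdots\circ\varphi_N$. These maps take real points to real points, and $e_j(\varphi_{j,N}(g))$ is the truncation of $e_N(g)$. The strategy $e_N(g)$ reaches the base of $g$ at a cost equal to its height. So $g$ is ideal exactly when $\delta_N(e_N(g))>0$.

The next lemma says that the image of a whisker can enter or leave an earlier whisker only through its foot.

**3.4 Lemma.** *Let $L$ be the closure of a whisker in $\hat S_N$. Let $W$ be a whisker in $\hat S_j$, $j\le N$, with foot $p'$. Define $\ell$ on $\hat S_j$ to be $\text{height}-Q_j(p')$ on $W$ and $0$ elsewhere. Then $\ell\circ\varphi_{j,N}$ is continuous on $L$.*

*Proof.* Since $\overline W\setminus W=\{p'\}$, it suffices to show that $\varphi_{j,N}^{-1}(W)$ is open in $L$. Let $x(h)$ be the value of $e_N$ at the point of $L$ of height $h$, and suppose that $\delta_j(x(h))>0$. We claim that $\sigma_j(x(h'))=\sigma_j(x(h))$ for all $h'$ near $h$.

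Put $m=\frac12(x(h)+x(h'))$. By (2), $m$ is a limit of strategies whose excess $\delta_N$, and hence $\delta_j$, is at most $\frac12|h-h'|+o(1)$. If the two states differ, then $\sigma_j(m)$ is not extreme. By Lemma 3.1, $\delta_j$ is then continuous at $m$, so
$$\delta_j(m)\le\tfrac12|h-h'|.$$
On the other hand, convexity of $Q_j$ gives
$$\delta_j(m)\ge C_j(m)-\tfrac12Q_j(\sigma_j(x(h)))-\tfrac12C_j(x(h')).$$
The right side tends to $\frac12\delta_j(x(h))>0$ as $h'\to h$. This proves the claim.

Thus, near a point mapped into $W$, the image keeps the base $p'$. By continuity it stays in $W$. □

We can now prove the first main result.

**3.5 Theorem.** *Every tame, strictly convex problem of dimension at most two has an efficient strategy.*

*Proof.* Call $g=(g_N)\in\prod_N\hat S_N$ a *thread* if $\varphi_N(g_N)=g_{N-1}$ for all $N$. The threads form a non-empty compact metrizable space. A thread with only real coordinates gives an efficient strategy. Suppose there is no such thread.

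*Step 1: a minimal set.* For a thread $g$, let $L_N(g)$ be the closed whisker segment from $g_N$ down to its foot $b_N(g)$. If $g_N$ is real, put $b_N(g)=g_N$ and $L_N(g)=\{g_N\}$. The image of $L_N(g)$ in $\hat S_j$ joins $g_j$ to a real point. So Lemma 3.4 gives
$$L_j(g)\subseteq\varphi_{j,N}(L_N(g)).\tag{3}$$

Let $J(g)$ be the set of threads $g'$ such that, along some sequence $N\to\infty$, we have $\varphi_{j,N}(b_N(g))\to g'_j$ for every $j$. It is non-empty by compactness. By Zorn's lemma, there is a minimal non-empty closed set $M$ of threads such that $J(g)\subseteq M$ for all $g\in M$.

*Step 2: a rectangle free of real points.* Put
$$\Lambda_j=\operatorname{cl}\bigcup\{\varphi_{j,N}(L_N(g)):g\in M,\ N\ge j\}.$$
By (3), $\varphi_{j+1}(\Lambda_{j+1})=\Lambda_j$. The compact set $\Lambda$ of threads with all $g_j\in\Lambda_j$ therefore projects onto each $\Lambda_j$.

The closed sets $\{g:\delta_j(e_j(g_j))\ge1/j\}$ cover $\Lambda$. By Baire's theorem, there are $n$ and an open set $U\subseteq\hat S_n$ such that $U\cap\Lambda_n$ is non-empty and contains no real point.

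The set $U$ meets $\varphi_{n,N}(L_N(g^*))$ for some $g^*\in M$ and $N\ge n$. Replacing $n$ by $N$ and $U$ by its preimage, we may assume that $U$ meets $L_n(g^*)$. Then $g_n^*$ lies on a whisker $W$, and $U$ contains a coordinate rectangle
$$V=\{0\le\beta\le\beta_0,\ h_1\le\text{height}\le h_2\}.$$
Its side $\beta=0$ lies on $W$, strictly between the foot and $g_n^*$. Note that $V\cap\Lambda_n\subseteq W$.

*Step 3: an omitted point.* The whiskers of later periods map to countably many definable curves in $S_n$. Choose a point $s$ inside the rectangle $V$ and off these curves. A thread with $g_n=s$ would have only real coordinates, so there is none. By compactness, $s\notin\varphi_{n,n'}(\hat S_{n'})$ for some $n'>n$.

*Step 4: counting crossings.* Define $k:\hat S_n\to[0,1]$ to be $0$ off $W$. On $W$, let it be $0$ below height $h_1$, $1$ above height $h_2$, and affine in between.

Modulo $1$, the function $k$ is continuous on the four sides of $V$. Extend it from there to $V\setminus\{s\}$, constant along coordinate rays from $s$, and by $0$ outside $V$. The frontier of $V$ in $\hat S_n$ consists of the three sides other than $\beta=0$, on which $k\equiv0$. We thus obtain a continuous map
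$$\kappa:\hat S_n\setminus\{s\}\to\mathbb R/\mathbb Z,\qquad \kappa=k\bmod1\ \text{ on }\Lambda_n.$$
By Step 3 and Lemma 3.2, $\kappa\circ\varphi_{n,n'}$ has a continuous lift $u:\hat S_{n'}\to\mathbb R$.

Let $g\in M$ and $N\ge n'$. On $L_N(g)$, the function $u\circ\varphi_{n',N}-k\circ\varphi_{n,N}$ is integer-valued. It is continuous by Lemma 3.4, and hence constant. Its second term vanishes at the real point $b_N(g)$. Letting $N\to\infty$, we get
$$u(g'_{n'})=u(g_{n'})-k(g_n)\qquad\text{for all }g'\in J(g).$$

Let $M_0$ be the closed subset of $M$ on which $u(g_{n'})$ is least. For $g\in M_0$, the last formula forces $k(g_n)=0$ and $J(g)\subseteq M_0$. By minimality, $M_0=M$. But $k(g_n^*)=1$, a contradiction. □

Without strict convexity we obtain the following.

**3.6 Corollary.** *In a tame convex problem of dimension at most two, for every $\epsilon>0$ there is an infinite feasible strategy $x$ with $\delta_N(x)\le\epsilon$ for all $N$.*

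*Proof.* Add $\eta_j|y|^2$ to $c_j$, where $\eta_j>0$ and $\sum_j\eta_j\max_{D_j}|y|^2\le\epsilon$. Take an efficient strategy for the new problem. □

## 4. Non-existence in Dimension Three

We first construct a backward recursion for prices that has no solution. We then build a convex problem in which an efficient strategy would solve it.

**4.1 Lemma.** *There are continuous maps $T_j,A_j:\mathbb R^3\to\mathbb R^3$, $j\ge1$, with the following properties.*

*(a) $A_j$ is semialgebraic, positively homogeneous of degree one, and $C^2$ away from $0$. Its derivative vanishes at every $p\ne0$ with $A_j(p)=0$.*

*(b) $T_j-A_j$ extends continuously to the closed ball obtained by adding to $\mathbb R^3$ its directions at infinity.*

*(c) For each $i$ and each $q\ne0$, there are only finitely many $N$ such that $q$ lies in the range of $A_{i+1}\circ\cdots\circ A_N$.*

*(d) No sequence satisfies $p_{j-1}=T_j(p_j)$ for all $j\ge1$.*

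*Proof.* Write $[\xi,r]$ for the point $r(\xi,1)$, where $\xi\in\mathbb R^2$ and $r>0$. Products such as $\Sigma\times[1,2]$ refer to these coordinates.

*Step 1: a planar region with holes.* For $i\ge0$, let $B_i$ be the closed disc with center $(1-2^{-i},0)$ and radius $2^{-i}/10$. Put $l_i=1-\frac34 2^{-i}$, so that the line $\xi_1=l_i$ separates $B_i$ from $B_{i+1}$. On $B_i$, let $\theta$ decrease linearly along radii from $2$ at the center to $0$ on the rim. The *hole* $H_i$ is the part of $B_i$ where $\theta>1$.

With $\Pi=[0,3]\times[-2,2]$, define for $j\ge0$
$$\Sigma_j=\Pi\setminus(H_0\cup\dots\cup H_j),\qquad \Delta_j=\{\xi\in\Sigma_j:\xi_2\le0\text{ or }\xi_1\ge l_j\}.$$
The hole $H_0$ is only a notch in the edge of $\Pi$. The set $\Delta_j$ is contractible and contains $B_{j+1}$.

Let $\mu_i$ be the upper half of the boundary of
$$\Theta_i=[l_i,\,1+2^{-i}]\times[-2^{-i},\,2^{-i}],$$
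traversed clockwise. These arcs are disjoint and miss all the discs. The arc $\mu_i$ passes above $B_{i+1},B_{i+2},\dots$, and $\mu_j\subseteq\Delta_j$. Moreover,
$$\Sigma_j\text{ strongly deformation retracts onto }\Delta_j\cup\mu_0\cup\dots\cup\mu_{j-1}.\tag{4}$$
Indeed, each remaining region is a disc with a free edge on a hole or on $\partial\Pi$.

*Step 2: the maps for large $r$.* On each $B_i$, put
$$\alpha(\xi)=\tfrac13(\xi_1)_+^3\,\big(\theta(\tfrac32-\theta)\big)_+^3\le\tfrac13.$$
Where $\theta<2$, let $\psi$ move $\xi$ radially so as to halve $\theta$. Let $\alpha_j,\psi_j$ agree with $\alpha,\psi$ on $B_0,\dots,B_j$, and be $0$ and the identity elsewhere. Define
$$A_j[\xi,r]=r\alpha_j(\xi)\,(\psi_j\xi,1)\quad\text{where }\alpha_j(\xi)>0,$$
and $A_j=0$ on the rest of $\mathbb R^3$. Property (a) is immediate. A non-zero point in the range of $A_{i+1}\circ\cdots\circ A_N$ has $0<\theta\le2^{i-N+1}$, which gives (c).

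On the *outer zone* $O_j=\Sigma_j\times[3,\infty)$, define
$$T_j[\xi,r]=[\psi_j\xi,\ 1+r\alpha_j(\xi)].\tag{5}$$
Note that $\psi_j(\Sigma_j)\subseteq\Sigma_{j-1}$ and $\psi_j(\Delta_j)\subseteq\Delta_{j-1}$. Also, the level $r=3$ is mapped into $1\le r\le2$.

Put $K_j=\Delta_j\times[1,\infty)$. For $0\le i\le j$, put
$$W_j^i=\Big\{[\xi,r]:\xi\in B_i\cap\Sigma_j,\ \ r\prod_{\nu=0}^{j-1}\alpha(\psi^\nu\xi)\ge3\Big\}\subseteq O_j.$$
Then $T_j(W_j^i)\subseteq W_{j-1}^i$ for $i<j$, and $T_j(W_j^j)\subseteq K_{j-1}$. The set $W_j^0\cap K_j$ is path-connected.

Choose $R_j\ge3$ so large that $\partial H_i\times[R_j,\infty)\subseteq W_j^i$ for $1\le i\le j$, and that
$$z_j=[(\tfrac1{20},0),R_j]\in W_j^0.$$
The point $z_j$ lies over $\partial H_0$.

*Step 3: attaching discs.* We identify the arcs $\mu_i$ with their copies in the level $r=1$. For $1\le i\le j$, let $\rho_i$ be the upper half of $\partial H_i\times\{R_j\}$, traversed from left to right. Form a simple closed curve $\gamma_i$ as follows:

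- start at level $1$ at the leftmost point of $\partial H_i$, and climb to level $R_j$;
- follow $\rho_i$, and descend to level $1$;
- follow the axis to $(l_i,0)$, and then follow $\mu_i$;
- return by three segments: down to $\xi_2=-2^{-i}$, left, and up to the starting point.

Let $\gamma_0$ be the arc which descends from $z_j$ to level $1$, follows the axis to $(l_0,0)$, and follows $\mu_0$ to its end $o=[(2,0),1]$.

Apart from the pieces $\rho_i$ and $\mu_i$, these curves lie in $K_j$. They are disjoint: the projection of $\gamma_i$ misses $\operatorname{int}\Theta_i$, while that of $\gamma_{i+1}$ lies inside it. They all lie on the boundary of the topological ball
$$\big(\Pi\times[\tfrac12,1]\big)\ \cup\ \bigcup_{i\le j}\big((\overline H_i\cap\Pi)\times[1,R_j+1]\big),$$
whose interior misses $\Sigma_j\times[1,\infty)$.

Disjoint piecewise smooth simple closed curves on a sphere bound disjoint discs in the ball. (Push the spherical discs that they bound inward, to different depths.) Choose such piecewise smooth discs $E_1,\dots,E_j$, meeting the sphere only in $\gamma_1,\dots,\gamma_j$. Also push a thin strip $E_0$ into the ball along $\gamma_0$, missing the other discs. Its boundary consists of $\gamma_0$ and a new arc $\omega_j$ from $o$ to $z_j$. Put $\rho_0=\omega_j$.

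Define a decreasing chain of sets, the discs $E_i$ being those of period $j$:
$$\begin{aligned}
V_j^1&=(\Sigma_j\times[1,\infty))\cup E_0\cup\dots\cup E_j,\\
V_j^2&=V_j^3\cup(\Sigma_j\times[1,2])\cup E_0\cup\dots\cup E_j,\\
V_j^3&=K_j\cup\omega_j\cup W_j^0\cup\dots\cup W_j^j,\\
V_j^4&=(\Delta_j\times[1,2])\cup\omega_j\cup W_j^0,\\
V_j^5&=W_j^0.
\end{aligned}$$

Since $K_j$ is contractible, we may regard any path with ends in $K_j$ as a loop. With this convention $\mu_j=1$, and $\partial E_i$ is conjugate to $\rho_i\mu_i$. Hence
$$\rho_i\mu_i=1\quad\text{in }\pi_1(V_j^2),\qquad 0\le i\le j.\tag{6}$$

By (4), $\Sigma_j\times[1,\infty)$ is homotopy equivalent to a wedge of circles $\mu_0,\dots,\mu_{j-1}$. In that space $\gamma_i$ is homotopic to $\mu_{i-1}$ for $i\ge1$. Also, $E_0$ collapses onto $\gamma_0$. Therefore $V_j^1$ is contractible, and so is $V_j^1\cap\{r\le R\}$ for large $R$. The latter is a finite cell complex, hence an absolute retract [2].

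*Step 4: completing the definition of $T_j$.* We proceed in five stages.

(i) Map $\Delta_j\times[1,2]$ to $z_{j-1}$. As $r$ goes from $2$ to $5/2$, let $T_j$ on $\Delta_j\times\{r\}$ run backward along $\omega_{j-1}$ to $o$. For $5/2\le r\le3$, use a homotopy in the contractible set $\Delta_{j-1}\times[1,2]$ from $o$ to the values given by (5). Map $\omega_j$ to a path in $W_{j-1}^0\cap K_{j-1}$ from $z_{j-1}$ to $T_j(z_j)$.

Now $T_j$ maps $V_j^3$ into $V_{j-1}^3$. A descent in $K_j$ from $z_j$ to level $1$ is mapped to the class $\rho_0$. The induced homomorphism $T_*$ satisfies
$$T_*\rho_i=\rho_i\quad(0\le i<j),\qquad T_*\rho_j=1.$$
For $i=0$, this follows from the observation about descents. For $0<i<j$, the image of $\rho_i$ is an upper semicircle in $W^i_{j-1}$. It can be raised, slid radially, and lowered onto $\rho_i$, with its ends staying in $K_{j-1}$. The image of $\rho_j$ lies in $K_{j-1}$.

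(ii) On $\Sigma_j\times[1,2]$, let $T_j$ be a function of $\xi$ alone, with values in $V_{j-1}^3$ and equal to $z_{j-1}$ on $\Delta_j$. By (4), we may prescribe the loops to which $\mu_0,\dots,\mu_{j-1}$ are mapped. Choose $\rho_0^{-1}\rho_i^{-1}\rho_0$ for $\mu_i$. Including the descent from $z_j$ and the return, we obtain
$$T_*\mu_i=\rho_i^{-1}\quad(0\le i<j),\qquad T_*\mu_j=1.$$

(iii) Consequently $T_*(\rho_i\mu_i)=1$ in $\pi_1(V^3_{j-1})$ for every $0\le i\le j$. Extend $T_j$ over $E_0,\dots,E_j$ with values in $V_{j-1}^3$.

(iv) We next extend over $\Sigma_j\times[2,3]$ with values in $V_{j-1}^2$. By (4), it suffices to do so over the squares $\mu_i\times[2,3]$ for $i<j$, or rather their parts outside $K_j$. Formula (5) maps the copy of $\mu_i$ at level $3$ to $\mu_i$. The copy at level $2$ is mapped to the class $\rho_i^{-1}$, by (ii). These classes agree in $\pi_1(V_{j-1}^2)$ by (6) for period $j-1$. So the extension exists.

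(v) Use (5) also for $r\ge R_j+2$ over those parts of $\overline H_0,\dots,\overline H_j$ which lie in $\Pi$ and have $\theta\le3/2$. Now $T_j$ is defined on a closed subset of $\mathbb R^3$, with values in $V_{j-1}^1$.

Outside a bounded set, the frontier of this subset consists of rays on which $\alpha_j=0$ and $T_j=[\psi_j\xi,1]$. On the closure of the frontier in the compactified $\mathbb R^3$, the map $T_j$ is therefore continuous, with values in a compact absolute retract contained in $V_{j-1}^1$. Extend it continuously over the closure of the complement.

On that complement, $A_j$ vanishes for large $|p|$. Where (5) applies, $T_j-A_j=(\psi_j\xi,1)$. This proves (b).

*Step 5: there is no orbit.* The construction gives $T_j(\mathbb R^3)\subseteq V_{j-1}^1$ and $V_j^5\subseteq O_j$. It also gives
$$T_j(V_j^\nu\cap O_j)\subseteq V_{j-1}^\nu\quad(\nu\le5),\qquad T_j(V_j^\nu\setminus O_j)\subseteq V_{j-1}^{\nu+1}\quad(\nu\le4).$$

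Suppose that $p_{j-1}=T_j(p_j)$ for all $j$. Then every $p_j$ lies in $V_j^1$. Following the sequence backward, we see that $p_j\notin O_j$ for at most four indices $j\ge1$. Hence $p_j=[\xi^j,r_j]\in O_j$ for all large $j$.

For such $j$, formula (5) and $r_{j-1}\ge3$ force $\alpha_j(\xi^j)>0$. Thus $\theta(\xi^j)=2\theta(\xi^{j-1})>0$ for all large $j$. This is impossible, since $\theta$ is bounded. □

The absence of orbits survives small errors, by a standard Mittag-Leffler argument.

**4.2 Lemma.** *There are $\epsilon_j>0$, $j\ge0$, such that no sequence satisfies $|p_j-T_{j+1}(p_{j+1})|\le\epsilon_j$ for all $j\ge1$.*

*Proof.* By (a) and (b), the maps $T_{i,j}=T_{i+1}\circ\cdots\circ T_j$ are uniformly continuous. Choose $\epsilon_j$ so that $|p-p'|\le\epsilon_j$ implies $|T_{i,j}p-T_{i,j}p'|\le2^{-j}$ for all $i\le j$. For a sequence as in the statement, $T_{i,j}(p_j)$ is Cauchy in $j$. Its limits, for $i=0,1,\dots$, form a sequence excluded by (d). □

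Our second main result shows that the dimension in Theorem 3.5 cannot be raised.

**4.3 Theorem.** *There are semialgebraic convex dynamics of dimension three, with actions $y=(t,\zeta)\in\mathbb R^3\times\mathbb R$, and numbers $\eta_j>0$, with the following property. Let*
$$c_j(s,y)=-\zeta+k_j(s,y),$$
*where $k_j$ is any differentiable convex function on $\mathbb R^7$ with $|\nabla k_j|\le\eta_j$ on $D_j$. Then no efficient strategy exists. In particular, existence fails for a semialgebraic problem with linear costs, and for one with strictly convex quadratic costs.*

*Proof. The dynamics.* For $v=(p,\lambda)\in\mathbb R^4\setminus\{0\}$, define
$$G_j(v)=\frac{|p|^2}{|v|^2}A_j(p)+\lambda\,b_j\Big(\frac v{|v|}\Big),\qquad G_j(0)=0,$$
where $b_j:\mathbb R^4\to\mathbb R^3$ is a polynomial map. By (b) and the Weierstrass theorem on the closed hemisphere $\lambda\ge0$, we can choose $b_j$ so that
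$$|G_j(p,1)-T_j(p)|\le\epsilon_{j-1}/2\qquad\text{for all }p.$$
The map $G_j$ is semialgebraic and positively homogeneous, and $G_j(p,0)=A_j(p)$. It is $C^2$ away from $0$, because $|p|^2A_j(p)$ is homogeneous of degree three. Let $L_j$ be its Lipschitz constant.

Put $s_0=0$ and $f_j(s,(t,\zeta))=t$. Given $S_{j-1}$, choose an open ball $U_j\supseteq S_{j-1}$. Then choose $M_j$ so large that, for all $s\in U_j$ and $|v|=1$, the function
$$h_j(s,v)=M_j|v|+s\cdot G_j(v)$$
is positive and its Hessian in $v$ is positive definite on $v^\perp$. Thus $h_j(s,\cdot)$ is the support function of a convex body
$$Y_j(s)=\{y:y\cdot v\le h_j(s,v)\text{ for all }v\}.$$
This body has $0$ in its interior. Each boundary point has a unique outer normal direction $v$, and equals $\nabla_vh_j(s,v)$.

The graph of $Y_j(\cdot)$ over $U_j$ is convex and semialgebraic. Since $h_j$ is affine in $s$, its normal cone at $(s,y)$ is
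$$\{(-G_j(v),v):v\text{ is an outer normal to }Y_j(s)\text{ at }y,\text{ or }v=0\}.\tag{7}$$
Let $D_j$ be the part of this graph over $S_{j-1}$, and let $S_j=f_j(D_j)$. The sets $D_j$ are compact, convex and semialgebraic. Choose $\eta_j\le\frac12$ with
$$\eta_j\le\epsilon_j/4,\qquad(1+L_j)\eta_j\le\epsilon_{j-1}/4.$$

*Prices.* Suppose that $x=(y_j)$, with $y_j=(t_j,\zeta_j)$, is efficient. Call a horizon $n$ *regular* if $x$ minimizes $C_n+\chi\circ\sigma_n$ over $F_n$ for some differentiable convex function $\chi$.

The set $F_n$ is cut out by the graphs over $U_1,\dots,U_n$, and the zero strategy is interior to each of these constraints. So its normal cone is the sum of the cones given by (7) [8, Corollary 23.8.1]. For regular $n$, we obtain outer normals $v_j=(p_j,\lambda_j)$ to $Y_j(t_{j-1})$ at $y_j$ such that
$$\lambda_j=1-\partial_\zeta k_j\quad(j\le n),\qquad p_j=G_{j+1}(v_{j+1})-\nabla_tk_j-\nabla_sk_{j+1}\quad(j<n).$$
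Here all derivatives are evaluated along $x$.

The first equation fixes $\lambda_j>0$. Since the normal direction is unique, $v_j$ does not depend on $n$. The second equation gives
$$|p_j-T_{j+1}(p_{j+1})|\le\epsilon_j/2+\eta_j+(1+L_{j+1})\eta_{j+1}\le\epsilon_j.$$
By Lemma 4.2, only finitely many horizons can be regular.

*There are infinitely many regular horizons.* Fix $N$. By efficiency and the supporting hyperplane theorem, $x$ minimizes $\lambda_0C_N-q\cdot\sigma_N$ over $F_N$, for some $(q,\lambda_0)\ne0$ with $\lambda_0\ge0$. If $\lambda_0>0$, then $N$ is regular.

If $\lambda_0=0$, the same normal cone calculation gives outer normals $(p_j,0)$ at $y_j$, possibly zero, with
$$p_N=q\ne0,\qquad p_{j-1}=A_j(p_j)\quad(2\le j\le N).$$
Let $m=m(N)$ be the least index with $p_m\ne0$. If $m\le i$, then $p_i\neq0$, and its direction is determined by $x$. By (c), this happens for only finitely many $N$. Hence $m(N)\to\infty$ along the horizons with $\lambda_0=0$.

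For $m\ge2$ we have $A_m(p_m)=0$, so $DA_m(p_m)=0$ by (a). With $\bar b=b_m(p_m/|p_m|,0)$, it follows that
$$\nabla_vh_m(s,(p_m,0))=\big(M_mp_m/|p_m|,\ \bar b\cdot s\big)\qquad\text{for every }s\in S_{m-1}.$$
At $s=t_{m-1}$, this point is $y_m$. Thus every $s\in S_{m-1}$ can reach $t_m$ by the action $(t_m,\bar b\cdot s)$. Efficiency at horizon $m$ shows that $m-1$ is regular, with
$$\chi(s)=-\bar b\cdot s+k_m(s,t_m,\bar b\cdot s).$$

So there are infinitely many regular horizons, a contradiction. For the last assertion, take $k_j=0$, or a small positive multiple of $|y|^2$. □

## 5. Application to Production Planning

The application in [10] concerns one product. Consider instead $n$ products, made by any finite number of processes. Assume that:

- inventory starts at zero and obeys $s_j=s_{j-1}+\Gamma_jy_j-d_j$, where $y_j\ge0$ lists the process levels, $\Gamma_j$ is a matrix of yields, and $d_j\ge0$ is the demand;
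- there is no backlogging and storage is limited, so $0\le s_j\le\bar s_j$;
- the pair $(s_{j-1},y_j)$ must lie in a compact convex capacity set, so that capacity may depend on stock;
- the cost is a continuous, strictly convex function of $y_j$ plus a continuous convex function of $s_{j-1}$;
- every finite feasible plan can be continued.

**5.1 Theorem.** *If $n\le2$ and the capacity sets and costs are tame, an efficient plan exists. For $n=3$, there is an instance with semialgebraic capacity sets and quadratic costs which has no efficient plan.*

*Proof.* The first assertion is a case of Theorem 3.5.

For the second, start from the dynamics of Theorem 4.3. Choose vectors $a_j$, with $a_0=0$, such that $s_j=t_j+a_j$ is non-negative for all $t_j\in S_j$. Choose storage limits which never bind. Use four processes, with levels
$$y_j'=(s_j-s_{j-1}+d_j,\ \bar\zeta_j-\zeta_j),$$
where $d_j$ and $\bar\zeta_j$ are large enough to make these non-negative. Let $\Gamma_j$ project onto the first three coordinates, and let the capacity set be the affine image of $D_j$.

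Take the cost to be the fourth level plus a small positive multiple of $|y_j'|^2$. Up to a constant, this has the form required in Theorem 4.3. □

The two-product case is not covered by the openness theorem of [10].

**5.2 Example.** Take two products, zero demand, storage limits $(j,j)$, and cost $|y|^2$ in each period. Let
$$\Gamma_jy=(y_1,y_2),\qquad y\in[0,1]^3,\qquad y_1^2\le y_2y_3.$$
For $0<\epsilon\le1$, the inequality $y_2\ge y_1^2/y_3$ and the Cauchy–Schwarz inequality show that the state $N(\epsilon,\epsilon^2)$ can be reached in $N$ periods only by repeating $(\epsilon,\epsilon^2,1)$. This constant plan is therefore efficient.

As $\epsilon\to0$, it converges to the constant plan $(0,0,1)$. The limit is inefficient, since doing nothing reaches the same states at no cost. So the set of efficient plans is not closed. Moreover, $\sigma_N$ maps no small neighborhood of the zero plan onto a neighborhood of $0$ in $S_N$. Hence it is open for no $N$.
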